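# Team Orienteering with arbitrarily many vehicles: a PTAS on outerplanar networks and a treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Team Orienteering Problem, $m$ vehicles leave one depot under a common time limit, and the profit of the customers served is to be maximized. We study how the approximability of the problem depends on the topology of the undirected network when $m$ is part of the input. We give a deterministic polynomial-time approximation scheme (PTAS) for outerplanar networks with service times, a class that contains paths, cycles, stars and trees. For networks of bounded treewidth we give a quasi-polynomial scheme, and a PTAS when a vehicle can serve only a bounded number of profitable customers. On planar networks the problem is APX-hard. Hence, unless NP has quasi-polynomial algorithms, a minor-closed class of networks admits a quasi-polynomial approximation scheme if and only if it has bounded treewidth.

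*Keywords:* Routing problem with profit; Team orienteering; Approximation scheme; Outerplanar graph; Treewidth

## 1. Introduction

In a routing problem with profits, the choice of the customers is part of the decision. Angelelli, Bazgan, Speranza and Tuza [2] classified the single-vehicle problems of this kind on paths, cycles, stars and trees, with and without service times. In particular, they showed that the Orienteering Problem (OP) has a fully polynomial time approximation scheme (FPTAS) on all four topologies.

The version of OP for a fleet is the Team Orienteering Problem (TOP) [6]. Once the number of vehicles is part of the input, the dynamic programs of [2] have exponentially many states, and a star already encodes bin packing. We ask which topologies still allow solutions arbitrarily close to the optimum. We consider

- outerplanar networks, which include all four topologies of [2];
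- networks of bounded treewidth;
- planar networks.

Every minor-closed class either has bounded treewidth or contains all planar graphs, so the last two cases lead to a complete classification.

The remainder of this section gives definitions, earlier work and a summary of the results. Section 2 contains the hardness results and a lemma on shortening walks. Section 3 presents the polynomial-time schemes. Section 4 presents the quasi-polynomial scheme and the classification.

### 1.1. Problem definitions

The network is a connected undirected graph $G$ on the vertices $0,1,\ldots,n$, with travel times on the edges. Vertex $0$ is the depot and the other vertices are customers. Customer $i$ has a profit $p_i$ and a service time $s_i$, and may be passed without being served. All data are nonnegative integers written in binary. We write $d$ for the shortest-path distance and $p(S)=\sum_{i\in S}p_i$.

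The *duration* of a walk is its travel time plus the service times of the customers that it serves. A *route* is a set of customers that can be served by a closed walk from the depot of duration at most $T_{\max}$. Every subset of a route is a route.

**Team Orienteering Problem – TOP.** Given $m$ and $T_{\max}$, find at most $m$ pairwise disjoint routes of maximum total profit.

We may assume $m\le n$. An instance has *route size* at most $k$ if no route contains more than $k$ customers of positive profit. For vertices $a,b$ and a sequence $S=(x_1,\ldots,x_r)$ of customers, put
$$\ell(a,S,b)=d(a,x_1)+s_{x_1}+d(x_1,x_2)+\cdots+s_{x_r}+d(x_r,b),\qquad \ell(a,\emptyset,b)=d(a,b).$$

For every fixed $\varepsilon>0$, an approximation scheme returns a feasible solution of profit at least $(1-\varepsilon)OPT$. It is a PTAS if it runs in time polynomial in the input size $|I|$, and a QPTAS if it runs in time $2^{(\log|I|)^{O(1)}}$. Neither $m$ nor $T_{\max}$ may be exceeded.

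### 1.2. Earlier results

For one vehicle, the results of [2] have been extended to bounded treewidth. Ren and Salavatipour [18] solve OP exactly for unit profits, and Buchin et al. [5] give an approximation scheme for arbitrary profits. Le [15] recently obtained a randomized PTAS for the related $k$-TSP on planar and minor-free graphs.

For arbitrary $m$, the standard algorithm chooses routes greedily. It turns an $\alpha$-approximation for OP into a $(1-e^{-\alpha})$-approximation for TOP; see Xu et al. [21]. On trees and on graphs of bounded treewidth this gives $1-1/e-\varepsilon$. To our knowledge no better ratio was known, even for trees. Stars are an exception, because there TOP is a multiple knapsack problem and has a PTAS by Chekuri and Khanna [7].

The closest work on trees concerns distance-constrained vehicle routing, where all customers must be served by as few vehicles as possible. Nagarajan and Ravi [17] give a 2-approximation. Dufay, Mathieu and Zhou [9] give a ratio of about $1.691$ in pseudo-polynomial time. Becker and Paul [3] give a scheme that exceeds the time limit by a factor $1+\varepsilon$. For capacitated routing on graphs of bounded treewidth, Jayaprakash and Salavatipour [13] give a QPTAS.

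We borrow several ideas from this literature:

- the decomposition of a tree into components with one exit [3,9], and the measurement of a subtour relative to the time left at its component [9];
- the use of waypoints to gain slack, due to Chen and Har-Peled [8];
- linear grouping [10], which is applied at every level of a tree decomposition in [13];
- the rounding of an assignment whose support is a forest [16];
- local consistency constraints in the spirit of Sherali and Adams [20].

### 1.3. Our results

Our main result is a deterministic PTAS for TOP on outerplanar networks, with arbitrary profits, service times and number of vehicles. Table 1 lists all results. The algorithms allow service times. Entries in brackets follow from other entries by restriction or generalization.

**Table 1.** Approximability of TOP when $m$ is part of the input. Lower bounds assume P $\ne$ NP.

| Network | Arbitrary route size | Bounded route size | Lower bound |
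|---|---|---|---|
| Star, tree; path, cycle with service times | [PTAS] | [PTAS] | no FPTAS (Theorem 1) |
| Outerplanar | PTAS (Theorem 11) | [PTAS] | [no FPTAS] |
| Bounded treewidth | QPTAS (Theorem 13) | PTAS (Theorem 12) | [no FPTAS] |
| Planar | | | APX-hard for route size 6 (Theorem 2) |

Two difficulties arise in the PTAS. First, a vehicle may collect a little profit in each of very many places. We show that, with a few more vehicles, the same customers can be served by routes that each work in a bounded number of regions. Second, these regions depend on the unknown set of served customers, so they cannot be computed in advance as in [9]. We therefore use a linear program that is locally consistent on *every* region, and choose the regions only after solving it.

The degree of the resulting polynomial is exponential in a power of $1/\varepsilon$. We do not settle whether bounded treewidth admits a PTAS for arbitrary route size.

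## 2. Hardness and a shortening lemma

### 2.1. Star, path and cycle networks

The following observation is the usual reduction from bin packing. It shows that a PTAS is the best one can expect.

**Theorem 1.** *Unless P = NP, TOP has no FPTAS on stars without service times, nor on paths or cycles with service times, even for route size 3.*

**Proof.** Take an instance of the NP-complete problem 3-Partition [11], with numbers $a_1,\ldots,a_{3m}\in(B/4,B/2)$ of sum $mB$. Create $3m$ customers of unit profit and put $T_{\max}=2B$. On a star, give the edges travel times $a_i$. On a path or cycle, use zero travel times and service times $2a_i$. All customers can be served if and only if a partition exists. An FPTAS with $\varepsilon<1/(3m)$ would decide this in polynomial time. □

### 2.2. Planar networks

**Theorem 2.** *There is an $\varepsilon_0>0$ such that it is NP-hard to approximate TOP within $1-\varepsilon_0$ on planar networks. This holds for route size 6, polynomially bounded data and no service times.*

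**Proof.** Maximum independent set in cubic graphs is NP-hard to approximate within some constant [1]. Let $G_0$ be a cubic graph on the vertices $1,\ldots,N$.

Take the grid with vertices $(i,j)$, where $0\le i\le N$ is the row and $1\le j\le N+1$ is the column, and with unit travel times. For $v=1,\ldots,N$, join the depot to $(0,v)$ and to $(v,N+1)$ by edges of travel time $N+1$. This network is planar. The positive profits are

- $300$ at $(i,j)$, for every edge $\{i,j\}$ of $G_0$ with $i<j$;
- $301$ at $(0,v)$, $307$ at $(v,N+1)$ and $349$ at $(v,v)$, for every vertex $v$ of $G_0$.

Every service time is $4(N+1)$ times the profit, and $T_{\max}=(4\cdot1857+3)(N+1)$. A route therefore has profit at most $1857$, and contains at most six profitable customers. Call it *full* if its profit is $1857$.

A full route has exactly six profitable customers, since $5\cdot349<1857$. Their excesses over $300$ lie in $\{0,1,7,49\}$ and add up to $57$. By the uniqueness of base-7 expansions, the route contains three edge customers and one customer of each of the forms $(0,u)$, $(w,N+1)$ and $(v,v)$.

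The travel time of a full route is at most $3(N+1)$. Its walk thus uses two depot edges and at most $N+1$ grid edges. It needs $v$ vertical steps to join row $0$ to row $v$, and $N+1-v$ horizontal steps to join column $v$ to column $N+1$. Hence it makes no other steps, and both coordinates are monotone.

Orient the walk so that the row goes from $0$ to $v$. Then $(0,u)$ precedes $(w,N+1)$, so the column goes from $v$ to $N+1$. As the walk passes through $(v,v)$, it runs along column $v$ from $(0,v)$ to $(v,v)$ and then along row $v$. The edge customers on it are the three edges of $G_0$ at $v$. Conversely, this walk gives a full route for every $v$.

Disjoint full routes therefore correspond to independent sets of $G_0$. If $m$ is the independence number of $G_0$, then $OPT=1857m$, and a $(1-\varepsilon)$-approximate solution contains at least $(1-1857\varepsilon)m$ full routes. Trying all values of $m$ gives the hardness.

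Finally, move each profitable customer $i$ to a new pendant vertex at distance $s_i/2$, as in the leaf extension of [2]. This removes the service times and preserves planarity. □

### 2.3. Shortening a walk

The next lemma, a form of the idea of [8], creates the slack that pays for rounding durations.

**Lemma 3.** *Let $S$ be a sequence of distinct customers, let $a,b$ be vertices, and let $q\ge1$ be an integer. There are subsequences $X\subseteq S^-\subseteq S$ with $|X|<q$, $p(S^-)\ge(1-1/q)p(S)$ and*
$$\ell(a,S^-,b)+\tfrac1q\bigl(\ell(a,S^-,b)-\ell(a,X,b)\bigr)\le\ell(a,S,b).$$

**Proof.** For $j=1,\ldots,q-1$, put into $X$ the first customer at which the cumulative profit reaches $jp(S)/q$. The other customers form at most $q$ gaps, each of profit at most $p(S)/q$. Deleting a gap saves a nonnegative amount of time, and these amounts add up to $\ell(a,S,b)-\ell(a,X,b)$. Obtain $S^-$ by deleting the gap that saves the most. □

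We call the members of $X$ *waypoints*.

## 3. Polynomial-time approximation schemes

We first prove a rounding theorem that does not depend on the topology. We then apply it to outerplanar networks and to networks of bounded treewidth.

### 3.1. Regions and pieces

Let $\mathcal T$ be a rooted tree of polynomial size in which every node has at most two children and every customer is a leaf. Write $\mathcal T_u$ for the set consisting of $u$ and its descendants.

A *region* is a set $\mathcal T_u$, or a set $\mathcal T_u\setminus\mathcal T_v$ with $v$ a proper descendant of $u$. We call $u$ its *top* and $v$ its *exit*. A route *meets* a region if it has a customer in it. A *division* is a family of disjoint regions that together contain all customers.

For a set $Y$ of nodes, let $\bar Y$ be its closure under lowest common ancestors. Let $\Pi(Y)$ consist of the components of $\mathcal T-\bar Y$ and of the singletons $\{y\}$, where $y\in\bar Y$ is a leaf.

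**Lemma 4.**

(i) *$\Pi(Y)$ is a division with at most $4|Y|+1$ regions. If $Y\subseteq Y'$, every region of $\Pi(Y')$ lies in a region of $\Pi(Y)$.*

(ii) *Let $\varphi$ be a nondecreasing function on node sets with $\varphi(\emptyset)=0$, and let $\tau>0$. With polynomially many evaluations of $\varphi$ one can find a set $Y$ and disjoint node sets $U_y$, $y\in Y$, with $\varphi(U_y)>\tau$. Every component of $\mathcal T-Y$ has value at most $\tau$, and either lies in one $U_y$ or avoids them all.*

**Proof.** (i) Suppose that two nodes of $\bar Y$ had their parents in the same component. Their lowest common ancestor would then lie both in that component and in $\bar Y$. So every component is a region. Its top is the root or a child of a node of $\bar Y$. Hence $|\Pi(Y)|\le2|\bar Y|+1\le4|Y|+1$. The last assertion is immediate.

(ii) As long as possible, choose a lowest node $y$ such that the set $U_y$ of remaining nodes of $\mathcal T_y$ has value greater than $\tau$. Add $y$ to $Y$ and remove $U_y$. □

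**Definition 5.** Let $\mathcal F$ be a family of routes. The tree $\mathcal T$ *has $K$ kinds* for $\mathcal F$ if, for every division $\Pi$ and every $F\in\mathcal F$, we can compute the following in polynomial time:

- a closed walk from the depot, of duration at most $T_{\max}$, that serves $F$;
- for each $R\in\Pi$ met by $F$, a list of subwalks, the *pieces* of $F$ in $R$, which together serve exactly $F\cap R$.

No two pieces of $F$ may overlap. The list of first and last vertices of the pieces in $R$ is the *kind* of $F$ in $R$, and it must take at most $K$ values for each $R$. The total duration of these pieces is the *cost* of $F$ in $R$.

A family of disjoint routes is *$k$-local* if there is a division in which every region is met by at most $k$ of the routes and every route meets at most $k$ regions.

The pieces of $F$ in $R$ can be replaced by those of any route that has the same kind and no larger cost in $R$. This keeps the walk feasible, and it can be done in all regions of a division at once.

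### 3.2. A rounding theorem

**Theorem 6.** *Fix positive integers $K$, $k$ and $1/\delta$. There are a constant $M_0$ and a polynomial-time algorithm with the following property. Its input is an integer $M\ge M_0$, an explicit list $\mathcal F$ of nonempty routes, and a tree with $K$ kinds for $\mathcal F$. It returns at most $(1+12\delta)M$ disjoint routes. Their profit is at least $1-\delta$ times that of every $k$-local family of at most $M$ routes of $\mathcal F$.*

**Proof.** Define the constants
$$H=\frac{2kK}{\delta}+K+1,\quad J=\frac{10k}{\delta},\quad \tau_1=k,\quad \tau_{j+1}=\frac{36kKH}{\delta^2}\,\tau_j,\quad L=\frac{2\tau_J}{\delta},\quad M_0=\tau_{J+1}.$$

**The linear program.** All variables are nonnegative. There is a variable $x_F$ for each $F\in\mathcal F$ and a variable $\nu_u$ for each node $u$. Let $\mathcal F_R$ be the set of routes of $\mathcal F$ that meet $R$, and put $x(R)=\sum_{F\in\mathcal F_R}x_F$ and $\nu(R)=\sum_{u\in R}\nu_u$. We maximize $\sum_Fp(F)x_F$ subject to
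$$\sum_Fx_F\le M,\qquad\sum_u\nu_u\le kM,\qquad x(R)\le k+\nu(R)\ \text{ for every region }R,\tag{1}$$
and to the following constraints.

For every region $R$ there are variables $\beta_R$, $y_{R,F}$ for $F\in\mathcal F_R$, and $z_{R,A}$ for every set $A\subseteq\mathcal F_R$ of at most $L$ pairwise disjoint routes, including $A=\emptyset$. They satisfy
$$\begin{aligned}
&\beta_R+\sum_Az_{R,A}=1, && x_F=y_{R,F}+\sum_{A\ni F}z_{R,A}\quad(F\in\mathcal F_R),\\
&\sum_Fy_{R,F}\ge L\beta_R, && \sum_{F\ni i}y_{R,F}\le\beta_R\quad(i\text{ a customer in }R).
\end{aligned}\tag{2}$$
The program has polynomial size. Applying (2) to $R=\{i\}$ gives $\sum_{F\ni i}x_F\le1$. In particular $x_F\le1$.

The incidence vector of a $k$-local family of at most $M$ routes extends to a feasible solution. Indeed, take a division that witnesses locality. At the top of each of its regions, set $\nu$ equal to the number of routes that meet that region. An arbitrary region $R$ intersects at most one region of the division whose top is outside $R$, namely the one that contains the top of $R$. This gives (1). For (2), let $A$ be the set of routes of the family that meet $R$. If $|A|\le L$, put $z_{R,A}=1$. Otherwise put $\beta_R=1$ and $y_{R,F}=x_F$.

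Fix an optimal solution, and discard the routes with $x_F=0$.

**Choosing the scale.** For $j\le J+1$, apply Lemma 4(ii) to $\nu$ and $\tau_j$. This gives a set $Y_j$ with $|Y_j|\le kM/\tau_j$. The divisions $\Pi_j=\Pi(Y_j\cup\cdots\cup Y_{J+1})$ are nested, and
$$|\Pi_j|\le\frac{8kM}{\tau_j}+1\le\frac{9kM}{\tau_j},\qquad x(R)\le2\tau_j\quad(R\in\Pi_j).\tag{3}$$
The second bound follows from (1) for components, and from $x(\{i\})\le1$ for single leaves.

Put $N_j=\sum_{R\in\Pi_j}x(R)\ge0$. By (1) and (3), $N_1\le k|\Pi_1|+kM\le10kM$. So there is a $j\le J$ with
$$N_j-N_{j+1}\le\delta M.\tag{4}$$
Call the regions of $\Pi_j$ *blocks* and those of $\Pi_{j+1}$ *districts*. Write $\tau=\tau_j$ and $\tau'=\tau_{j+1}$. From now on, pieces, kinds and costs refer to the districts.

**Grouping.** An *item* is a pair $(F,B)$, where $F$ meets the block $B$. Its *mass* is $x_F$. For each route $F$ and each district $Q$ that it meets, declare one item $(F,B)$ with $B\subseteq Q$ to be *leading*. Give this item the kind and cost of $F$ in $Q$. By (4), the items that are not leading have total mass at most $\delta M$.

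Let $g=\delta\tau'/(kK)$, which is an integer. For each district and each kind, sort the leading items by nonincreasing cost. Cut the list into consecutive *groups*, closing a group as soon as its mass reaches $g$. Every group has mass less than $g+1$, and every group except the last has mass at least $g$.

By (3), a district has at most $2\tau'/g+K=H-1$ groups. The *classes* of a district are its groups and the set of its items that are not leading. Let $\mu_\gamma$ be the mass of class $\gamma$.

**Choosing the customers.** An *option* for a block $B$ is a multiset of at most $4\tau/\delta$ items $(F,B)$. It *covers* the union of the sets $F\cap B$, and its profit is the profit of this union. There are polynomially many options.

We claim that each block $B$ has a random option with two properties. Each item $(F,B)$ has expected multiplicity $x_F$, and each customer $i\in B$ is covered with probability at least $(1-\delta)\sum_{F\ni i}x_F$.

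To see this, call a set $A$ in (2) *large* if $|A|>2\tau/\delta$, and put
$$\beta=\beta_B+\sum_{A\text{ large}}z_{B,A},\qquad y_F=y_{B,F}+\sum_{A\text{ large},\,A\ni F}z_{B,A}.$$
Since $L\ge2\tau/\delta$, we have $(2\tau/\delta)\beta\le\sum_Fy_F\le x(B)\le2\tau$. Hence $\beta\le\delta$. Moreover, $y^i:=\sum_{F\ni i}y_F\le\beta$ for each customer $i\in B$.

Draw one set $A$ that is not large, with probability $z_{B,A}$, and take nothing with the remaining probability $\beta$. Add $2\tau$ independent draws, each of which gives $F$ with probability $y_F/(2\tau)$ and otherwise nothing. The result is an option with the required expected multiplicities. If the first draw covers $i$ with probability $a$, then $a+y^i=\sum_{F\ni i}x_F$. By Bonferroni's inequality, $i$ is covered with probability at least
$$a+y^i-ay^i-(y^i)^2/2\ \ge\ (1-\delta)(a+y^i).$$
This proves the claim.

For each district, solve a linear program that chooses a probability distribution on the options of each of its blocks. Require the expected number of items in each class $\gamma$ to be $\mu_\gamma$, and maximize the expected profit. By the claim, the optima of these programs add up to at least $(1-\delta)\sum_Fp(F)x_F$.

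Each program has one equation per block and at most $H$ further equations. In a basic optimal solution, therefore, at most $H$ blocks have more than one option in their support. Call these blocks *exceptional*. In every block, select a most profitable option in the support. The selected options have total profit at least $(1-\delta)\sum_Fp(F)x_F$.

Call a selected item *regular* if its block is not exceptional. Counted with multiplicity, class $\gamma$ has at most $\mu_\gamma$ regular items. In particular, a group has at most $g$ of them.

**Choosing the vehicles.** Find a basic optimal solution $x'\ge0$ of
$$\min\sum_Fx'_F\quad\text{such that}\quad\sum_{F\text{ has an item in }\gamma}x'_F=\mu_\gamma\ \text{ for every group }\gamma.$$
The vector $x$ is feasible, so the optimum is at most $M$. At most $H|\Pi_{j+1}|\le\delta M$ coordinates of $x'$ are positive. Take $\lceil x'_F\rceil$ vehicles that follow the walk of $F$, which makes at most $(1+\delta)M$ vehicles in all. Each vehicle offers one *slot* in every district that $F$ meets, and the slot belongs to the group of the corresponding leading item. Group $\gamma$ has at least $\mu_\gamma$ slots.

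Fix a district and a kind. Assign the regular items of each group, except the first, to distinct slots of the preceding group. This is possible because there are at most $g$ such items and at least $g$ such slots. The slot has the same kind as the item and no smaller cost. So the vehicle can replace its pieces in the district by those of the item, and serve the customers of the item.

Give each remaining selected item $(F,B)$ its own vehicle, which serves the route $F\cap B$. By (3) and (4), the numbers of these vehicles are at most

- $H\cdot(4\tau/\delta)\cdot9kM/\tau'\le\delta M$ for the exceptional blocks;
- $\delta M$ for the regular items that are not leading;
- $Kg\cdot9kM/\tau'=9\delta M$ for the first groups.

Thus at most $(1+12\delta)M$ vehicles serve all covered customers. Deleting repeated services makes the routes disjoint. □

### 3.3. Outerplanar networks

Let $G$ be outerplanar, with $n\ge2$. Number the vertices $0,1,\ldots,n$ around a circle so that no two edges, drawn as chords, cross. Throughout this subsection, a set of customers is read as an increasing sequence. A sequence of vertices is *in cyclic order* if it is encountered while going at most once around the circle in the increasing direction. Repetitions are allowed, as is ending at the starting vertex.

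If $a,b,c,e$ are in cyclic order, every $a$–$c$ path shares a vertex with every $b$–$e$ path. Exchanging the ends of two shortest paths at such a vertex gives
$$d(a,c)+d(b,e)\ge\max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\}.\tag{5}$$
Kalmanson [14] proved that, for symmetric distances that satisfy (5), the tour in cyclic order is optimal. Applied to $F\cup\{0\}$, this shows that $F$ is a route if and only if $\ell(0,F,0)\le T_{\max}$.

A *lane* is a triple $\lambda=(a,C,b)$, where $C$ is a set of customers and the sequence $a,C,b$ is in cyclic order. For $S\subseteq C$, define the *detour*
$$\rho_\lambda(S)=\ell(a,S,b)-d(a,b)\ge0.$$
The next lemma is closely related to the submodularity of tour lengths studied by Herer and Penn [12].

**Lemma 7.** *For every lane $\lambda=(a,C,b)$, the function $\rho_\lambda$ is subadditive, and $\ell(a,S,b)\le\ell(b,S,a)$ for all $S\subseteq C$.*

**Proof.** Inserting a customer $x$ between consecutive stops $y,z$ adds $s_x+d(y,x)+d(x,z)-d(y,z)$ to the duration. By (5), this amount does not increase when $y$ or $z$ is replaced by a stop nearer to $x$ in the cyclic order. So $\rho_\lambda$ is submodular. It is also nonnegative, and hence subadditive. The second assertion is (5) applied to $a,\min S,\max S,b$. □

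Extend the chords of $G$ to a triangulation of the polygon $0,1,\ldots,n$. The nodes of $\mathcal T$ are its sides and diagonals $[i,j]$, $i<j$. The root is $[0,n]$. If $j>i+1$, the children of $[i,j]$ are $[i,h]$ and $[h,j]$, where $i<h<j$ and $i,h,j$ is a triangle of the triangulation.

We identify the leaf $[i-1,i]$ with customer $i$. The customers below $[i,j]$ are then $i+1,\ldots,j$. We call $i$ and $j$ the *gates* of $[i,j]$. Since no edge crosses $[i,j]$, we have the following property.

> (∗) Every walk with one end in $\{i,\ldots,j\}$ and the other end outside $\{i+1,\ldots,j-1\}$ contains a gate of $[i,j]$.

**Lemma 8.** *The tree $\mathcal T$ has $20$ kinds for the family of all routes. A route has at most two pieces in a region, and each piece serves its customers in increasing order.*

*Moreover, each region has at most $11$ lanes with the following property. Every piece belongs to one of them, say $\lambda=(a,C,b)$. Its ends are $a$ and $b$ in some order, it serves a set $S\subseteq C$, and its duration is at least $d(a,b)+\rho_\lambda(S)$. Different pieces of a route belong to different lanes.*

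**Proof.** Let $W$ serve $F$ in increasing order along shortest paths. For every node $u$ with $F\cap\mathcal T_u\ne\emptyset$, we define a subwalk $W_u$ that joins gates of $u$ and serves exactly $F\cap\mathcal T_u$. At the root take $W_u=W$.

Suppose that $W_u$ is defined for $u=[i,j]$, whose children are $u_1=[i,h]$ and $u_2=[h,j]$. If $F$ meets $\mathcal T_{u_1}$, then by (∗) the walk $W_u$ visits a gate of $u_1$ before its first service in $\mathcal T_{u_1}$. It also visits one after its last such service and before any later service. Let $W_{u_1}$ be the part between these two visits.

The rest of $W_u$ after $W_{u_1}$ begins and ends outside $\{h+1,\ldots,j-1\}$. So does $W_u$ itself, which we use if $F$ avoids $\mathcal T_{u_1}$. If $F$ meets $\mathcal T_{u_2}$, property (∗) gives $W_{u_2}$ inside this walk in the same way. Thus subwalks of children lie in the subwalk of their parent, and subwalks of siblings do not overlap.

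Now let $F$ meet a region $R$ with top $u=[i,j]$.

- If $R$ has no exit, or $F$ has no customer below the exit, the only piece is $W_u$. There are four kinds. We use the three lanes $(i,C,i)$, $(i,C,j)$ and $(j,C,j)$, where $C$ is the set of customers in $R$. A piece that runs from $j$ to $i$ belongs to $(i,C,j)$, by the second assertion of Lemma 7.
- Otherwise let $v=[i',j']$ be the exit. The pieces are the parts of $W_u$ before and after $W_v$. There are sixteen kinds. The first piece belongs to one of the four lanes $(a,\{i+1,\ldots,i'\},b)$ with $a\in\{i,j\}$ and $b\in\{i',j'\}$. The second belongs to one of the four lanes $(a,\{j'+1,\ldots,j\},b)$ with $a\in\{i',j'\}$ and $b\in\{i,j\}$.

All these triples are in cyclic order, and we regard the listed lanes as distinct objects. For two disjoint regions, either the tops are incomparable or one region lies in the subtree of the exit of the other. In both cases their pieces do not overlap. □

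We can now make any solution local at a small cost in vehicles.

**Lemma 9** (Localization Lemma). *Let $1/\delta\ge44$ be an integer, let $m\ge2/\delta$, and put $k=4/\delta^3$. The union $S^*$ of at most $m$ disjoint routes is also the union of a $k$-local family of at most $(1+102\delta)m$ routes.*

**Proof.** Consider for the moment any division. We only count pieces that serve some customer. The *detour* of a piece is $\rho_\lambda(S)$, where $\lambda$ is its lane and $S$ is its set of customers. The *capacity* of $\lambda=(a,C,b)$ is
$$r_\lambda=T_{\max}-d(0,a)-d(a,b)-d(b,0).$$
By Lemma 7, pieces of one lane whose detours add up to at most $r_\lambda$ can be served by a single vehicle.

Replace all pieces of a route $F$ by shortest paths. This saves at least their total detour, and the walk still passes through the ends of every piece. So the total detour of $F$ is at most $r_\lambda$ for every lane $\lambda$ that $F$ uses. Define the *size* of a piece as its detour divided by the capacity of its lane, and as $0$ if the detour is $0$. Then the sizes of the pieces of any route add up to at most $1$.

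**Choosing the division.** For a node set $U$, let $\varphi(U)$ be the least number of routes that cover $S^*\cap U$. This function is nondecreasing and subadditive. Pieces of one lane with total size $z$ can be packed into at most $2z+1$ routes. Hence every division $\Pi$ satisfies
$$\sum_{R\in\Pi}\varphi(R)\le2m+11|\Pi|.$$

Apply Lemma 4(ii) to $\varphi$ and $\tau=44+1/\delta\le2/\delta$, and fix $\Pi=\Pi(Y)$. Every $R\in\Pi$ has $\varphi(R)\le\tau$, and
$$\tau|Y|\le\sum_{y\in Y}\varphi(U_y)\le\sum_{R\in\Pi}\varphi(R)\le2m+44|Y|+11.$$
Thus $|Y|\le\delta(2m+11)$ and $|\Pi|\le8\delta m+2\le9\delta m$. There are at most $99\delta m$ lanes in all.

**Redistributing the small pieces.** Call a piece *small* if its size is at most $\delta$. The other pieces, at most $m/\delta$ in total, stay with their routes. Let $f_{F,\lambda}$ be the detour of the small piece of $F$ in lane $\lambda$, or $0$ if there is none.

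The positive entries of $f$ form a bipartite graph between routes and lanes. While this graph has a cycle, alternately add and subtract a common amount along the cycle until an entry vanishes. We obtain a nonnegative matrix $f'$ with the same row and column sums. Its support is a forest contained in the support of $f$. Let $\deg\lambda$ be the degree of $\lambda$ in this forest. Then
$$\sum_{\lambda:\,\deg\lambda>0}(\deg\lambda-1)\le m.$$

For a lane with $\deg\lambda>0$, lay out its small pieces as consecutive intervals whose lengths are their detours. Divide the same segment into consecutive *shares* of lengths $f'_{F,\lambda}>0$. Give each piece that lies within a share to the owner of that share. At most $\deg\lambda-1$ pieces are left over, and additional vehicles serve them, $1/\delta$ at a time. If $\deg\lambda=0$, all small pieces of the lane have detour $0$, and one additional vehicle serves them. Altogether we add at most $\delta m+99\delta m$ vehicles, each of which works in one region.

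Each original route $F$ replaces its small piece in $\lambda=(a,C,b)$ by a walk with the same ends that serves the pieces given to it there. By Lemma 7, this walk can be chosen with duration at most $d(a,b)+f'_{F,\lambda}$. The row sums of $f$ and $f'$ agree, so the total duration does not increase.

**Bounding the incidences.** The number of pairs consisting of a route and a region that it meets is now at most
$$m/\delta+(m+99\delta m)+100\delta m\le2m/\delta.$$
Hence at most $2m/(\delta k)$ regions are met by more than $k$ routes. For each such region $R$, remove $S^*\cap R$ from all routes and serve it by at most $\tau\le k$ new routes. This adds at most $\delta m$ vehicles and does not increase the number of pairs.

Finally, split each route that meets more than $k$ regions, by taking its regions $k$ at a time. This adds at most $2m/(\delta k)\le\delta m$ vehicles, and does not change the number of routes that meet a region. □

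Theorem 6 needs an explicit list of routes. We assemble it from polynomially many sets.

**Lemma 10.** *Fix positive integers $h$ and $q$. In polynomial time one can compute a family $\mathcal L$ of customer sets with the following property. Let $R$ be a region, and let $(a_i,S_i,b_i)$ be at most $h$ triples, where the $S_i$ are disjoint sets of customers in $R$ and $\ell(a_i,S_i,b_i)\le T_{\max}$. Then there are disjoint sets $S_i'\in\mathcal L$, contained in $R$, such that*
$$\ell(a_i,S_i',b_i)\le\ell(a_i,S_i,b_i)\ \text{ for all }i,\qquad\sum_ip(S_i')\ge(1-1/q)\sum_ip(S_i).$$

**Proof.** Lemma 3 gives sets $X_i\subseteq S_i^-\subseteq S_i$. Put $e_i=\ell(a_i,S_i^-,b_i)-\ell(a_i,X_i,b_i)$.

For any $S\supseteq X_i$, the difference $\ell(a_i,S,b_i)-\ell(a_i,X_i,b_i)$ is the telescoping sum, over $x\in S\setminus X_i$, of the nonnegative integers
$$s_x+d(y,x)+d(x,z)-d(y,z).$$
Here $y$ is the predecessor of $x$ in $S$, or $a_i$ if there is none. Similarly, $z$ is the first waypoint after $x$, or $b_i$ if there is none.

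Let $\theta_i$ be the largest power of two not exceeding $\max\{1,e_i/(qn)\}$. Round each term up to a multiple of $\theta_i$. For $S=S_i^-$, the rounded sum is $N_i\theta_i$, where $N_i\le(2q+1)n$ and $N_i\theta_i\le e_i+e_i/q$.

Enumerate the polynomially many choices of $R$ and of the tuples $(a_i,b_i,X_i,\theta_i,N_i)$. For each choice, find disjoint sets $S_i'$ with $X_i\subseteq S_i'\subseteq R$ and rounded sums at most $N_i\theta_i$, if they exist, so as to maximize their total profit. This is done by a dynamic program that scans the customers in increasing order. For each $i$, its state records the last customer chosen and the rounded sum so far, so there are polynomially many states. Put all the resulting sets into $\mathcal L$.

For the correct choice, the sets $S_i^-$ are feasible for this program, which gives the bound on the profit. By Lemma 3,
$$\ell(a_i,S_i',b_i)\le\ell(a_i,X_i,b_i)+e_i+e_i/q\le\ell(a_i,S_i,b_i).\qquad\square$$

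**Theorem 11.** *TOP has a deterministic PTAS on outerplanar networks with service times, when the number of vehicles is part of the input. In particular, this holds on paths, cycles, stars and trees.*

**Proof.** Let $0<\varepsilon<1$. Put $1/\delta=q=\lceil116/\varepsilon\rceil$ and $k=4/\delta^3$, and take $M_0$ from Theorem 6 with $K=20$.

Suppose first that $m<\max\{M_0,2/\delta\}$. Apply Lemma 10 with $h=m$, and try all families of at most $m$ disjoint routes from $\mathcal L$. Taking $R=\mathcal T$ and $a_i=b_i=0$ in the lemma shows that the best family has profit at least $(1-\delta)OPT$.

Otherwise compute $\mathcal L$ for $h=2k$. Let $\mathcal F$ consist of all nonempty routes that are unions of at most $2k$ members of $\mathcal L$, and put $M=\lfloor(1+102\delta)m\rfloor$.

By Lemma 9, some $k$-local family of at most $M$ routes has profit $OPT$. Each region of its division contains at most $2k$ pieces. Replace them by the walks given by Lemma 10, which have the same ends and are no longer. After discarding empty routes, we have a $k$-local subfamily of $\mathcal F$ with profit at least $(1-\delta)OPT$.

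Theorem 6 therefore finds at most $(1+12\delta)M$ disjoint routes of profit at least $(1-\delta)^2OPT$. Keep the $m$ most profitable ones. Their profit is at least
$$\frac{(1-\delta)^2}{(1+12\delta)(1+102\delta)}\,OPT\ \ge\ (1-116\delta)\,OPT\ \ge\ (1-\varepsilon)\,OPT.\qquad\square$$

### 3.4. Bounded treewidth and bounded route size

Let $G$ have treewidth at most a fixed $w$. By Bodlaender and Hagerup [4], one can compute in polynomial time a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log n)$. Add the depot to every bag. By inserting copies of bags, give each customer its own leaf, whose bag contains that customer.

The resulting tree $\mathcal T$ is binary and has depth $O(\log n)$. Its bags $V_u$ have size at most $\omega=3w+4$. We use the following standard separation property.

> (∗∗) A walk from a vertex of $V_u$ to a vertex of $V_{u'}$ visits the bags on the tree path from $u$ to $u'$ in order, possibly several at the same position.

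**Theorem 12.** *For fixed $w$ and $k$, TOP has a deterministic PTAS on instances of treewidth at most $w$ and route size at most $k$, with service times.*

**Proof.** Let $\mathcal F$ be the family of nonempty routes whose customers all have positive profit. We can list this family, with a shortest walk for each route, in polynomial time. Every disjoint subfamily is $k$-local, as witnessed by the division into single leaves.

Let the *gates* of a region be the vertices in the bags of its top and its exit. There are at most $2\omega$ gates, and the depot is one of them.

Fix a division. Suppose that the walk of a route serves a customer of $R$, and next a customer of $R'\ne R$. The tree path between the two leaves contains the top or the exit of $R$. Later, or at the same node, it contains the top or the exit of $R'$. By (∗∗), between the two services the walk visits a gate of $R$ and then a gate of $R'$.

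Cutting at these visits gives at most $k$ nonoverlapping pieces, each of which joins gates of its region. So $\mathcal T$ has $k(2\omega)^{2k}$ kinds for $\mathcal F$.

If $m<M_0$, enumerate all solutions. Otherwise apply Theorem 6 with $M=m$, and keep the $m$ most profitable routes. The ratio is at least $(1-\delta)/(1+12\delta)\ge1-13\delta$. □

## 4. A quasi-polynomial scheme and the classification

### 4.1. Networks of bounded treewidth

The proof of Lemma 9 merges detours by means of Lemma 7. Such merging is impossible when many parallel roads join the same two vertices. For general networks of bounded treewidth we therefore group durations at every level of the decomposition, following the approach of [13].

**Theorem 13.** *For fixed $w$, TOP has a deterministic QPTAS on networks of treewidth at most $w$, with service times and arbitrary route size.*

**Proof.** Use the tree $\mathcal T$ of Section 3.4, and let $h=O(\log n)$ be its depth. Put
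$$q=\lceil3/\varepsilon\rceil,\qquad\eta=\frac1{2q(h+1)},\qquad\Delta=(3\omega+1)q.$$

Call an integer *round* if it equals $c2^e$ for integers $e\ge0$ and $0\le c\le2/\eta$. Every nonnegative integer $z$ can be rounded up to a round integer that is at most $(1+\eta)z$. Let $\Lambda$ be the set of numbers at most $T_{\max}$ of the form $\ell(a,X,b)+z$, where $X$ is a sequence of fewer than $q$ customers and $z$ is round. This set has polynomial size.

**Plans.** A *plan* assigns a set of *jobs* to each node $u$. A job has a label $(a,b,t)$ with $a,b\in V_u$ and $t\in\Lambda$. The following conditions are required.

- The leaf of customer $i$ has at most one job, and its label satisfies $t\ge d(a,i)+s_i+d(i,b)$. Other leaves have no jobs.
- A job at an inner node $u$ has a sequence of between $1$ and $\Delta$ jobs at children of $u$. Their labels $(a_1,b_1,t_1),\ldots,(a_r,b_r,t_r)$ satisfy
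$$t\ge d(a,a_1)+t_1+d(b_1,a_2)+\cdots+t_r+d(b_r,b).\tag{6}$$
- Every job below the root occurs exactly once in these sequences. The root has at most $m$ jobs, all with $a=b=0$.

Each job describes a walk from $a$ to $b$ of duration at most $t$. The jobs at a node serve disjoint nonempty sets, so there are at most $n$ of them. The jobs at the root form a feasible solution of TOP.

We show that some plan has profit at least $(1-\varepsilon)OPT$ and only $O(\log^2n)$ distinct labels at each node.

**Constructing the jobs.** Apply Lemma 3 to each walk of an optimal solution, and mark its waypoints. This loses at most a fraction $1/q$ of the profit. The shortened walks that serve some customer are the jobs at the root. We decompose them from the top down.

Let $\sigma$ be a walk between vertices of $V_u$ that serves customers below an inner node $u$. Regard each service as a loop, and cut $\sigma$ whenever it is at a vertex of $V_u$. By (∗∗), each resulting *excursion* serves customers below at most one child of $u$. Colour the excursion by that child, or arbitrarily if it serves nobody.

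Leave in place the excursions that contain waypoints. The others form at most $q$ consecutive stretches. View the excursions of a stretch as the edges of a connected multigraph on a subset of $V_u$, and set aside a spanning tree. As long as two other edges of the same colour share an end, concatenate them.

This preserves connectivity and the parities of the degrees. At the end there are at most $\omega$ edges of each colour outside the spanning tree. An Euler trail now traverses the stretch, with the same ends as before, in at most $3\omega$ parts.

We have rearranged $\sigma$ into at most $\Delta$ parts, each of which serves customers below at most one child. The duration of $\sigma$ and the order of its waypoints are unchanged. By (∗∗), a part that serves customers below the child $u'$ visits $V_{u'}$ before its first service and after its last. The subwalk between these visits becomes a job at $u'$, and we continue recursively. All connections between jobs, and the connections to the customer at a leaf, are replaced by shortest paths.

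**Assigning the labels.** For a job $\sigma$ from $a$ to $b$, let $D(\sigma)$ be its final duration. Put $D_0(\sigma)=\ell(a,X_\sigma,b)$, where $X_\sigma$ is its sequence of waypoints.

Working from the leaves up, let $t^*$ be the lower bound on $t$ required by the definition of a plan. Set $t(\sigma)$ equal to $D_0(\sigma)$ plus the rounded value of $t^*-D_0(\sigma)$. For an inner job with sequence $\sigma_1,\ldots,\sigma_r$, the triangle inequality gives a number $\kappa\ge0$ such that
$$t^*-D_0(\sigma)=\kappa+\sum_i\bigl(t(\sigma_i)-D_0(\sigma_i)\bigr),\qquad D(\sigma)-D_0(\sigma)=\kappa+\sum_i\bigl(D(\sigma_i)-D_0(\sigma_i)\bigr).$$
By induction, a job at the root satisfies
$$t(\sigma)-D_0(\sigma)\le(1+\eta)^{h+1}\bigl(D(\sigma)-D_0(\sigma)\bigr)\le(1+1/q)\bigl(D(\sigma)-D_0(\sigma)\bigr).$$
Lemma 3 then gives $t(\sigma)\le T_{\max}$. By (6), the same bound holds for all jobs. So every $t(\sigma)$ lies in $\Lambda$, and we have a plan.

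**Reducing the number of labels.** Process the levels from the bottom up. When a job is deleted, its descendants are deleted too. Vacant positions are removed from the sequences, which preserves (6) because $t\ge d(a,b)$ for every job. A job whose sequence becomes empty is deleted.

Let $P_u$ be the current total profit of the jobs at $u$. Delete the jobs at $u$ whose profit is at most $\eta P_u/n$. Classify the others by their ends $(a,b)$ and by the integer part of the binary logarithm of their profit. There are at most $\omega^2(\log_2(n/\eta)+2)$ classes.

Leave a class unchanged if it has $N<1/\eta$ jobs. Otherwise sort it by nonincreasing $t$, and cut it into at most $2/\eta$ groups of $\lfloor\eta N\rfloor$ jobs, the last group possibly smaller. Delete the jobs of the first group. In every other group, raise all values $t$ to the largest value in the group, and move its jobs to the positions previously held by the preceding group. At the root, the positions are the vehicles.

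The moved jobs have the right ends, and their new values do not exceed the old values at their new positions. So (6) remains valid. The loss at $u$ is at most $3\eta P_u$, because profits within a class differ by a factor less than two. Afterwards $u$ has at most
$$Z=\frac{2\omega^2}{\eta}\bigl(\log_2(n/\eta)+2\bigr)=O(\log^2n)$$
distinct labels, and later steps do not increase this number.

Nodes at the same level serve disjoint sets of customers. The final plan therefore has profit at least
$$(1-1/q)\bigl(1-3\eta(h+1)\bigr)OPT\ge(1-3/q)\,OPT\ge(1-\varepsilon)\,OPT.$$

**Finding a best such plan.** Use a dynamic program whose state at $u$ is the multiset of labels at $u$. The multiset has at most $n$ members and at most $Z$ distinct labels, so there are $|I|^{O(Z)}$ states. The value of a state is the largest profit that can be collected below $u$.

Given states at $u$ and at its children, there are $Z^{O(\Delta)}$ patterns, each consisting of a label at $u$ and a sequence of labels at the children that satisfies (6). To test whether the states are compatible, enumerate the multiplicities of these patterns. There are $(n+1)^{Z^{O(\Delta)}}$ possibilities. Since $\Delta$ is constant, the total running time is quasi-polynomial. □

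### 4.2. Minor-closed classes

**Corollary 14.** *Let $\mathcal G$ be a minor-closed class of graphs. Consider TOP on the networks in $\mathcal G$, with or without service times, with $m$ part of the input.*

(i) *Unless every problem in NP can be solved in quasi-polynomial time, TOP has a QPTAS if and only if $\mathcal G$ has bounded treewidth.*

(ii) *Let $k\ge6$ be fixed. Unless P = NP, TOP with route size at most $k$ has a PTAS if and only if $\mathcal G$ has bounded treewidth.*

**Proof.** If the treewidth is bounded, apply Theorems 13 and 12. Robertson and Seymour [19] proved that the graphs excluding any fixed planar graph as a minor have bounded treewidth. Hence a minor-closed class of unbounded treewidth contains all planar graphs, and Theorem 2 applies. □
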